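# Distance to exact solutions in the Hessenberg pencil inverse eigenvalue problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The recurrence coefficients of rational functions that are orthonormal for a discrete inner product solve an inverse eigenvalue problem for a Hessenberg pencil. A normwise backward stable procedure solves this problem for a dense perturbation of the diagonal matrix of nodes. We ask whether its output is close to the recurrence matrix of any discrete inner product. For $m$ nodes in the unit disc, poles of modulus at least two and a perturbation of norm $\varepsilon$, the distance is at most $C_m\varepsilon^{1/m}$. For all large $m$ and all sufficiently small $\varepsilon$ it can be at least $\varepsilon^{C/\log m}$, even if the nodes, weights and poles used for comparison are arbitrary. For suitable data and a suitable order of the nodes, one perturbed entry in an otherwise exact run of the updating procedure has this effect. With the poles held at infinity, distance of order $\varepsilon^{2/3}$ or more already occurs for $m=6$.

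## 1 Introduction

Orthogonal polynomials and rational functions for a discrete inner product are usually represented by their recurrence coefficients. These can be computed from the nodes and weights by solving an inverse eigenvalue problem (IEP). Procedures based on plane rotations are known for the real line [6], the unit circle [13] and rational functions with prescribed poles [14]. Van Buggenhout, Van Barel and Vandebril [15] treat arbitrary complex nodes with a Hessenberg pencil, which they update one node at a time.

The stability discussed in [15] rests on the normwise backward stability of rotations and of pole swapping [5]. In effect, the diagonal matrix $Z$ of nodes is replaced by $Z+E$, with $E$ small but not diagonal. Since $Z+E$ need not be normal, it need not belong to any discrete inner product. One would prefer a statement in terms of nodes, weights and poles, such as strong stability [4] or mixed forward-backward stability [7]. Every such statement implies that the output is close to the exact solution of *some* IEP. For polynomials on the real line or the unit circle, this weak property follows from normwise stability.

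We show that for complex nodes it does not, and that no fixed power of $\|E\|$ bounds the distance in all dimensions, whatever dimension-dependent constant is allowed. The best Hölder exponent lies between $1/m$ and $C/\log m$ for large $m$.

For polynomials, the question is whether an almost normal Hessenberg matrix is near a normal Hessenberg matrix. Without the Hessenberg constraint, the distance to the normal matrices is controlled by Lin's theorem [10], for which Kachkovskiy and Safarov [8] obtained an optimal estimate independent of the dimension. Structured distances to normality have been studied for real tridiagonal matrices [11], banded Toeplitz matrices [12], and Hamiltonian and related structures [1]. The sensitivity of Hessenberg forms, which concerns forward errors, is studied in [9]. We know of no earlier bound on the Hölder exponent for the Hessenberg structure.

Section 2 states the problem and reformulates it in terms of moments. Section 3 proves the upper bound. Section 4 establishes a rigidity property of regular polygons and gives the example of size six. Section 5 uses polygons on many scales to prove the main lower bound.

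## 2 Problem definition and reformulation

Section 2.1 defines the distance under study, and Section 2.2 introduces the quantities used to estimate it. Matrix norms are spectral norms. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ may depend on the matrix sizes.

### 2.1 Inverse eigenvalue problem

A *pair* $(A,v)$ consists of $A\in\mathbb C^{m\times m}$ and a cyclic vector $v$. It is *normal* if $A$ is normal. Up to unitary equivalence a normal pair is $(Z,v)$, with distinct nodes $z_i$ on the diagonal of $Z$ and weights $w_i=|v_i|^2>0$.

For poles $\Xi=(\xi_1,\dots,\xi_{m-1})$ in $\mathbb C\cup\{\infty\}$ that are not eigenvalues of $A$, put
$$\mathcal K_n(A,v;\Xi)=\prod_{i<n,\ \xi_i\ne\infty}(A-\xi_iI)^{-1}\,\operatorname{span}\{v,Av,\dots,A^{n-1}v\}.$$

**Definition 2.1 (Recurrence matrix).** A recurrence matrix of $(A,v,\Xi)$ is $B=Q^HAQ$, where $Q$ is unitary and its first $n$ columns span $\mathcal K_n(A,v;\Xi)$ for every $n$. The set of recurrence matrices of all normal pairs of size $m$, with arbitrary poles, is denoted by $\mathcal S_m$.

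The matrix $B$ is unique up to diagonal unitary similarity. It equals $HK^{-1}$, where $(H,K)$ is a Hessenberg pencil with subdiagonal ratios $\xi_i$ and $AQK=QH$ [2, 15]. Thus $\mathcal S_m$ represents all exact solutions of the Hessenberg pencil IEP, independently of the normalization of the pencil.

**Problem 2.1 (Distance to exact solutions).** Let $|\xi_i|\ge2$ for all $i$, with $\infty$ allowed, and let $\varepsilon\le1/2$. Estimate
$$d_m(\varepsilon;\Xi)=\sup\operatorname{dist}(B,\mathcal S_m).$$
The supremum is over the recurrence matrices $B$ of $(Z+E,v,\Xi)$, where $(Z,v)$ is a normal pair with $\|Z\|\le1$, $\|E\|\le\varepsilon$, and $v$ is cyclic for $Z+E$.

### 2.2 Moment formulation

For a pair $(A,v)$ put
$$\omega_n=v\wedge Av\wedge\dots\wedge A^{n-1}v,\qquad \tau_n=\|\omega_n\|^2,\qquad \tau_0=1.$$
The $n$th vector of a nested orthonormal basis is the contraction of the normalized $n$th wedge with the normalized $(n-1)$th wedge. We therefore have the following principle.

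**(W)** If the wedges representing two chains of subspaces agree to relative accuracy $\eta$, their nested orthonormal bases can be chosen within $O(\eta)$ of each other.

From now on $H$ denotes the *Hessenberg form* of the pair: its recurrence matrix for infinite poles, with positive subdiagonal $h_1,\dots,h_{m-1}$. Define the *levels* and *monic entries*
$$\ell_n=\log\frac{\tau_n}{\tau_{n-1}}=\log\big(\|v\|^2h_1^2\cdots h_{n-1}^2\big),\qquad u_{ij}=H_{ij}h_i\cdots h_{j-1}\quad(i\le j).$$
The *order* of $u_{ij}$ is $j-i+1$. Replacing $A$ by $\rho A$, $\rho>0$, multiplies an entry of order $k$ by $\rho^k$. The matrix $H$ is diagonally similar to $M=L+(u_{ij})$, where $L$ is the lower shift. We also write
$$\sigma_n=u_{11}+\dots+u_{nn},\qquad \beta_n=u_{n,n+1},\qquad \beta_0=\beta_m=h_m=0.$$

A symmetric polynomial $f(x_1,\dots,x_n)$ defines an operator $f(A)$ on $\bigwedge^n\mathbb C^m$, in which $x_i$ acts as $A$ on the $i$th factor. Define the moments
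$$\mathbb E_n[f\bar g]=\langle f(A)\omega_n,g(A)\omega_n\rangle/\tau_n .$$
Factors $\prod_i\psi(x_i)$, with $\psi$ rational and finite on the spectrum, are also allowed. For a function $g$ of one variable,
$$\tau_n(A,g(A)v)=\tau_n\,\mathbb E_n\Big|\prod_i g(x_i)\Big|^2.\tag{1}$$
For a normal pair, $\mathbb E_n$ is the average over $n$-subsets of the nodes with weight $\prod w_i\prod_{i<j}|z_i-z_j|^2$. This is Heine's classical formula.

**Lemma 2.1.** Let $f(M)_I$ be the coefficient of $\bigwedge_{i\in I}e_i$ in $f(M)\,e_1\wedge\dots\wedge e_n$. Then
$$\mathbb E_n[f\bar g]=\sum_{|I|=n}f(M)_I\,\overline{g(M)_I}\,\exp\Big(\sum_{i\in I}\ell_i-\sum_{i\le n}\ell_i\Big).\tag{2}$$
The exponential is a monomial in the $h_i^2$, and it is constant only for $I=\{1,\dots,n\}$. With $[n]$ denoting the leading $n\times n$ block and $p_k=\sum x_i^k$,
$$\mathbb E_n\prod_i g(x_i)=\det g(M)_{[n]},\qquad \mathbb E_np_1=\sigma_n,\qquad \mathbb E_np_1^2=\sigma_n^2+\beta_n,$$
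$$\mathbb E_n|p_1|^2=|\sigma_n|^2+h_n^2,\qquad \mathbb E_np_2=\sum_{i\le n}u_{ii}^2+2\sum_{i<n}\beta_i+\beta_n.$$
Conversely, the $u_{ij}$ are polynomials in finitely many moments.

*Proof.* In the Hessenberg basis, $\omega_n$ is a multiple of $e_1\wedge\dots\wedge e_n$, and $H=DMD^{-1}$ with $D=\operatorname{diag}(e^{\ell_i/2})$. This gives (2) and the determinant formula. The formulas for $p_1$, $p_1^2$ and $p_2$ follow by taking $g=e^{sx}$ or $g=e^{sx^2}$ and differentiating. For $|p_1|^2$, only two sets $I$ contribute to (2).

Finally, $\chi_n(z)=\mathbb E_n\prod(z-x_i)$ is the characteristic polynomial of $M_{[n]}$. The recurrence $z\chi_{j-1}=\chi_j+\sum_{i\le j}u_{ij}\chi_{i-1}$ determines the $u_{ij}$ without division. ∎

The examples will be direct sums of pairs with disjoint spectra, which we call *clusters*. A *configuration* $\mathbf n=(n_c)$ assigns to each cluster an integer between zero and its size. Let $R_{\mathbf n}$ be the product of all differences between variables of different clusters, with $n_c$ variables for cluster $c$.

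**Lemma 2.2.** For the direct sum of clusters $(A_c,v_c)$,
$$\omega_N=\sum_{|\mathbf n|=N}\pm R_{\mathbf n}(A)\bigwedge_c\omega^c_{n_c},\tag{3}$$
and the summands are orthogonal. Consequently, with $\mathbb E_{\mathbf n}=\bigotimes_c\mathbb E^c_{n_c}$,
$$\tau_N=\sum_{|\mathbf n|=N}\tau(\mathbf n),\qquad \mathbb E_Nf=\sum_{|\mathbf n|=N}\frac{\tau(\mathbf n)}{\tau_N}\langle f\rangle_{\mathbf n},\tag{4}$$
where
$$\tau(\mathbf n)=\mathbb E_{\mathbf n}|R_{\mathbf n}|^2\prod_c\tau^c_{n_c},\qquad \langle f\rangle_{\mathbf n}=\frac{\mathbb E_{\mathbf n}[f|R_{\mathbf n}|^2]}{\mathbb E_{\mathbf n}|R_{\mathbf n}|^2}.$$

*Proof.* For diagonalizable $A_c$, (3) is the factorization of a Vandermonde determinant, written in an eigenbasis. The general case follows by continuity. The summands lie in mutually orthogonal parts of the exterior power. ∎

## 3 Upper bound

The upper bound follows by separating the nodes into tight clusters and replacing each cluster by a Jacobi matrix with the same levels.

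**Theorem 3.1.** In Problem 2.1, $d_m(\varepsilon;\Xi)\le C_m\varepsilon^{1/m}$. The nearby exact solution can be taken with the same poles $\Xi$.

*Proof.* Put $d=\varepsilon^{1/m}$, which we may assume small. For $r=1,d,\dots,d^m$, join nodes at distance at most $r$. The number of connected components is monotone in $r$ and takes at most $m$ values. Hence for some $r\in[\varepsilon,d]$ the components have diameter at most $mr$ and mutual distances above $r/d$.

Choose a node $\lambda_c$ in each component. Integrate the resolvents of $Z$ and $Z+E$, and their products with $z-\lambda_c$, over $|z-\lambda_c|=r/(2d)$. The two spectral projectors differ by $O(d)$, and the other two integrals differ by $O(\varepsilon)$. We obtain
$$X^{-1}(Z+E)X=\bigoplus_cA_c,\qquad X=I+O(d),\qquad \|A_c-\lambda_cI\|\lesssim r.$$
By (W), passing to $(\bigoplus A_c,X^{-1}v)$ changes the recurrence matrix by $O(d)$.

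Put each cluster in Hessenberg form. Replace it by $\lambda_cI+T_c$, where $T_c$ is real symmetric tridiagonal, with zero diagonal and the same subdiagonal. The new pair is normal, and every $\omega_n^c$ is unchanged.

The wedge of $\mathcal K_N$ is obtained from (3) by multiplying $R_{\mathbf n}$ by $\prod_x\prod_{i<N}(1-x/\xi_i)^{-1}$. Before and after the replacement, the resulting operator is the same nonzero scalar times $I+O(d)$. The summands are orthogonal, so the wedges agree to relative accuracy $O(d)$. Now apply (W). ∎

The distance is linear in $\varepsilon$ in three familiar situations.

- If the nodes are separated by $\gamma$, single nodes serve as clusters and the bound is $O(\varepsilon/\gamma)$.
- For real nodes and infinite poles, $H$ is within $O(\varepsilon)$ of a Jacobi matrix.
- For nodes on the unit circle and infinite poles, $H$ is within $O(\varepsilon)$ of the unitary factor in its QR factorization, which is Hessenberg.

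## 4 Regular polygons

The last proof used the fact that a Jacobi matrix can have any positive subdiagonal. Normal matrices near a cyclic shift lack this freedom. Let $C_p$ be the $p\times p$ cyclic shift, $p\ge3$. It is the Hessenberg form for the $p$th roots of unity with equal weights.

**Lemma 4.1.** Let $\Delta$ be the derivative at $C_p$ of a curve of Hessenberg forms of normal pairs. Then all $\Delta_{i+1,i}$ are equal, and for $2\le i\le j\le p-1$ the entry $\Delta_{ij}$ depends only on $j-i$.

*Proof.* Put $Y=C_p^H\Delta+\Delta^HC_p$. Differentiating $H^HH=HH^H$ gives $Y=C_pYC_p^H$, so $Y$ is circulant. Moreover $Y_{ii}=2\Delta_{i+1,i}$ for $i<p$, and $Y_{ij}=\Delta_{i+1,j}$ for $i<j<p$. ∎

Near $C_p$, nodes and normalized weights are smooth coordinates on the normal Hessenberg forms. Hence such a form at distance $\eta$ from $C_3$ has $\log(h_2/h_1)=O(\eta^2)$.

**Theorem 4.2.** For every sufficiently small $\varepsilon$, there is a $6\times6$ Hessenberg matrix within $\varepsilon$ of a normal matrix whose distance to all normal Hessenberg matrices is at least $c\,\varepsilon^{2/3}$. Here $c>0$ is absolute.

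*Proof.* Put $r=\varepsilon^{1/3}$, and let $H$ be the Hessenberg form of
$$A=r\begin{bmatrix}0&0&1\\1&0&0\\0&1+r^2&0\end{bmatrix}\oplus(I+rC_3),\qquad v=\tfrac1{\sqrt2}(e_1\oplus e_1).$$
It is within $r^3$ of a normal matrix. Suppose $H'$ is normal Hessenberg and $d=\|H'-H\|\le r^2$.

The spectral projectors of $H$ and $H'$ for the eigenvalues near $1$ are orthogonal and differ by $O(d)$. Thus $(H',e_1)$ is unitarily equivalent to a direct sum of two normal pairs within $O(d)$ of the two clusters of $(A,v)$. After centring and division by $r$, corresponding Hessenberg forms differ by $O(d/r)$. Both clusters of $H'$ therefore satisfy
$$\log(h_2/h_1)=O\big((d/r+r^2)^2\big)=O(d+r^4).\tag{5}$$

Label the clusters by their centres $0$ and $1$. For either matrix, the leading $N\times N$ block of the projector has trace $\sum_{\mathbf n}n_1\tau(\mathbf n)/\tau_N$, by (3). For $N=2n-1$ and $n=1,2,3$, this trace is
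$$n-1+\frac1{1+e^{x_n}}+O(r^4),\qquad x_n=\ell_n^0-\ell_n^1+\log\frac{\mathbb E_{(n,n-1)}|R|^2}{\mathbb E_{(n-1,n)}|R|^2}=O(1).$$
The traces for $H$ and $H'$ differ by $O(d)$. So do the logarithms in $x_n$, by (2). Hence $\ell_n^0-\ell_n^1$ agrees for the two matrices up to $O(d+r^4)$.

Take the second difference in $n$, and use $\ell_3-2\ell_2+\ell_1=2\log(h_2/h_1)$ and (5). This gives $\log(1+r^2)\lesssim d+r^4$, so $d\gtrsim r^2$. ∎

Theorem 4.2 compares only with solutions whose poles are infinite. The next section allows all poles in the comparison.

## 5 Lower bound

The main result is Theorem 5.1, whose proof occupies the rest of this section.

**Theorem 5.1.** Let $k\ge1$ and $m\ge2(4\cdot10^6)^k$, and let $|\xi_i|\ge2$ for all $i$. For all sufficiently small $\varepsilon$,
$$d_m(\varepsilon;\Xi)\ge\varepsilon^{140/k}.$$
A recurrence matrix at this distance from $\mathcal S_m$ arises, for suitable nodes and weights, as follows:

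1. Solve the IEP for the first two nodes.
2. Change the $(1,1)$ entry of its recurrence matrix by a relative amount at most $\varepsilon$.
3. Add the remaining nodes by exact updates.

In particular, there is an absolute $C$ such that $d_m(\varepsilon;\Xi)\ge\varepsilon^{C/\log m}$ for $m\ge8\cdot10^6$ and $\varepsilon\le\varepsilon_0(m)$.

We construct nodes on $k$ nested scales, with ratio $t\to0$. To first order, the Hessenberg form determines every node and weight, and one nonnormal parameter on the innermost scale, with a loss that is a power of $t$ *independent of $k$*. The almost normal Hessenberg matrices then contain a nearly flat disc whose dimension exceeds that of the normal ones. Its radius is a fixed power of $t$, while its distance to normality is $O(t^k)$.

Section 5.1 studies first-order perturbations of clusters. Section 5.2 constructs auxiliary clusters, called rulers, which Section 5.3 uses to pass from one scale to the next. Section 5.4 compares the dimensions.

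### 5.1 Variations of clusters

A *family* is a pair depending on $t\to0$, with $\|A\|$ bounded. It has *exponents* $\alpha_1,\dots,\alpha_m$ if $e^{\ell_n}\asymp t^{\alpha_n}$. Passing to $(\lambda I+t^xA,\,t^{y/2}v)$ adds $2x(n-1)+y$ to $\alpha_n$.

A *variation* $\delta$ is a derivative along a smooth curve of pairs, at fixed $t$. We measure it by
$$D_0=\max|\delta\ell_n|,\qquad D_2=\max\{|\delta\ell_n|,|\delta\sigma_n|,|\delta\beta_n|\},\qquad D_\infty=\max\{|\delta\ell_n|,|\delta u_{ij}|\}.$$
All estimates hold for small $t$, uniformly in the variation. By (2), the variation of any fixed polynomial moment of a family is $O(D_\infty)$.

Consider families $(A_c,v_c)$ such that $A_c\to\lambda_cI$, the $\lambda_c$ are distinct, and all exponents are distinct. Within a cluster the exponents increase, because $h_n\to0$. Their *union* is
$$A=\bigoplus_c A_c,\qquad v=\bigoplus_c\psi_c(A_c)v_c.$$
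Here $\psi_c$ is a fixed rational function, finite and nonzero at $\lambda_c$, and equal to $1$ unless stated otherwise. Lemma 2.2 applies with the factors $\psi_c(x)$ included in $R_{\mathbf n}$.

The *dominant configuration* $\mathbf n(N)$ counts how many of the $N$ smallest exponents belong to each cluster. The *excess* of another configuration of size $N$ is $\sum_c\sum_{i\le n_c}\alpha_i^c$ minus the same sum for $\mathbf n(N)$. It is positive.

**Lemma 5.2.** Vary each cluster, let $\Omega=\max_cD_\infty^c$, and let $D_2,D_\infty$ refer to the union.

**(a)** The exponents of the union are those of the clusters in increasing order. A configuration of excess $\alpha$ has $\tau(\mathbf n)/\tau_N\asymp t^\alpha$. For fixed polynomial $f$, the quantities $\delta\log\tau(\mathbf n)$, $\delta\langle f\rangle_{\mathbf n}$ and $D_\infty$ are $O(\Omega)$. If all excesses at $N$ are at least $\alpha$, keeping only the dominant term in (4) changes $\delta\log\tau_N$, $\delta\sigma_N$ and $\delta\beta_N$ by $O(t^\alpha\Omega)$.

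**(b)** For $\mathbf n=\mathbf n(N)$,
$$\delta\beta_N=\sum_c\sum_{i\le n_c<j}b^c_{ij}\,\delta u^c_{ij}+o(\Omega),$$
with coefficients independent of $t$. Let $g(x)$ be the multiple of $\psi_c(\lambda_c+x)\prod_{c'\ne c}(x+\lambda_c-\lambda_{c'})^{n_{c'}}$ with $g(0)=1$, and let subscripts denote Taylor coefficients. Then
$$b^c_{ij}=g_{j-i-1}\ \text{ if } i=n_c,\qquad b^c_{ij}=(1/g)_{j-i-1}\ \text{ if } j=n_c+1.$$

**(c)** If $\delta u^c_{ij}=O(D_2)+o(\Omega)$ for all $c$ and $i<j$, then $\Omega\lesssim D_2$.

*Proof.* By (2), $\mathbb E_{\mathbf n}[f|R_{\mathbf n}|^2]$ is a fixed function of the $u^c_{ij}$ and $(h^c_i)^2$. It is smooth near their limit $M_c=\lambda_cI+L$, $h^c=0$. There its value is obtained by setting each variable equal to its $\lambda_c$. In particular, $\mathbb E_{\mathbf n}|R_{\mathbf n}|^2$ has a positive limit. Part (a) follows from (4) and Lemma 2.1.

Next, $\delta(h_i^2)=h_i^2(\delta\ell_{i+1}-\delta\ell_i)=o(\Omega)$ in every cluster. Up to $o(\Omega)$, we may thus keep only the dominant configuration and the term $I=\{1,\dots,n_c\}$ in (2), and linearize at the limit. Then $\sigma_N$ and $\beta_N$ become the first two derivatives at $s=0$ of $\log\mathbb E_{\mathbf n}[e^{sp_1}R_{\mathbf n}]$. Cluster $c$ contributes $\Lambda(ge^{sx})$ to the variation of this logarithm, where $n=n_c$ and
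$$\Lambda(g)=\delta\log\det g(M_c-\lambda_cI)_{[n]}=\operatorname{tr}\Big(g(L)^{-1}\sum_{a,b\ge0}g_{a+b+1}L^a\,\delta M_c\,L^b\Big)_{[n]}.$$

The coefficient of $\delta u_{ij}$ in $\Lambda(g)$ vanishes for $i>n$. Otherwise, with $q=j-i+1$ and $\nu=\min(n,j)-i$, it is
$$\sum_{l=0}^{\nu}(\nu+1-l)(1/g)_l\,g_{q-l}=\begin{cases}(g'/g)_{q-1},&j\le n,\\ g_q,&i=n,\\ (g'/g)_{q-1}+(1/g)_q,&j=n+1,\end{cases}$$
in the three cases that we need. Replacing $g$ by $ge^{sx}$ adds $s$ to $g'/g$. Two derivatives in $s$ give (b).

One derivative, and the definition of $\tau(\mathbf n)$, give
$$\delta\sigma_N=\sum_c\delta\sigma^c_{n_c}+O\big(\max_{i<j}|\delta u^c_{ij}|\big)+o(\Omega),$$
$$\delta\log\tau_N=\sum_c\delta\log\tau^c_{n_c}+O\big(\max_{i\le j}|\delta u^c_{ij}|\big)+o(\Omega).$$
From $N-1$ to $N$ exactly one $n_c$ increases. Under the hypothesis of (c), differences in $N$ therefore bound first all $\delta u^c_{ii}$ and then all $\delta\ell^c_i$ by $O(D_2)+o(\Omega)$. This proves (c). ∎

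The next lemma describes how a small cluster responds to distant nodes.

**Lemma 5.3.** Consider a family and variations for which $D_\infty\lesssim D_2$. Scale its matrix by $\rho\to0$. Let all quantities below refer to the scaled pair, and let $D$ be its value of $D_2$. Then the entries of order at least three have variation $O(\rho D)$.

If $g$ is a polynomial with bounded degree and coefficients, $g(0)=1$ and $\log g=Fx-Gx^2/2+\cdots$, then
$$\delta\log\tau_n(A,g(A)v)=\delta\log\tau_n+\operatorname{Re}\Big[2F\,\delta\sigma_n+F^2\delta\beta_n-G\Big(\delta\beta_n+2\sum_{i<n}\delta\beta_i\Big)\Big]+O(\rho D).$$

*Proof.* Before scaling, $D_\infty\lesssim D_2\le\rho^{-2}D$. So entries of order $q\ge3$ and homogeneous moments of degree $q\ge3$ have variation $O(\rho^{q-2}D)$ after scaling. In (1) the moment is $1+O(\rho)$, and
$$\prod_i g(x_i)=1+Fp_1+\tfrac12(F^2p_1^2-Gp_2)+\cdots.$$
Insert the formulas of Lemma 2.1. The terms $\sigma_n^2$, $|\sigma_n|^2$, $u_{ii}^2$ and $h_n^2$ have variation $O(\rho D)$. ∎

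### 5.2 Rulers

For a variation $\theta$ of the nodes and weights of a normal pair, put
$$\|\theta\|=\max\Big\{|\delta z_i|,\ \frac{|\delta z_i-\delta z_j|}{|z_i-z_j|},\ |\delta\log w_i|\Big\}.$$
A ruler is a polygon with additional nodes. These nodes make its whole variation visible in $D_2$, while the rigidity of Lemma 4.1 survives in a long window of indices.

**Lemma 5.4.** Let $J\ge12$ be an integer, $p=4J+3$ and $\gamma=4/J$. There is a normal family of size $4p$ with rational exponents, $0<\alpha_{N+1}-\alpha_N\le2\gamma$, and an index $N_0$ such that $\alpha_{N_0+j}=\alpha_{N_0}+2\gamma j$ for $|j|\le J$. Every variation $\theta$ of its nodes and weights has the following properties.

**(a)** $D_\infty\lesssim D_2$ and $\|\theta\|\lesssim t^{-17}D_2$.

**(b)** In the window $|N-N_0|\le J$, up to errors $O(t^8D_2)$, the sequence $\delta\log\tau_N$ is quadratic in $N$, $\delta\sigma_N$ is affine, and $\delta\beta_N$ is constant.

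*Proof.* The first cluster is the polygon $(t^\gamma C_p,e_1)$, with exponents $2\gamma(n-1)$. The others are $3p$ single nodes at fixed distinct points of the unit circle. Give them distinct rational exponents: $p$ strictly between the first and second exponents of the polygon, $p$ between the second and third, and $p$ between the last two. Call the first $2p$ of these nodes *early*.

For a set $S$ of nodes let $\pi_S(x)=\prod_{z\in S}(x-z)$. Form the union with $\psi=1/\pi_{\rm early}$ on the polygon, and put $N_0=2p+2J+2$. Lemma 5.2(a) gives the exponents.

*Proof of (a).* Say that a quantity is *controlled* if it is $O(D_2)+o(\Omega)$. There are $p+1$ dominant configurations with polygon count $1$. For these, Lemma 5.2(b) controls
$$\sum_{j=2}^p g_{j-2}\,\delta u_{1j},\qquad g\propto\pi_S/\pi_{\rm early},\qquad |S|=0,\dots,p.$$
These functions $g$ span the power series modulo $x^{p-1}$. Hence all $\delta u_{1j}$ with $j>1$ are controlled.

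The same argument at polygon count $2$ now controls $\delta u_{2j}$ for $j>2$. Lemma 4.1 gives $\delta u_{ij}=\delta u_{2,j-i+2}$ for $2\le i<j<p$, so these entries are controlled too.

At polygon count $p-1$ we control $\sum_{i<p}(1/g)_{p-i-1}\delta u_{ip}$. Here $g\propto\pi_S$, and $S$ runs through nested subsets of the last $p$ nodes. The functions $1/g$ have a common denominator and numerators of degrees $0,\dots,p$, so they also span. Thus every off-diagonal entry is controlled, and Lemma 5.2 gives $D_\infty\lesssim\Omega\lesssim D_2$.

After division by $t^\gamma$, the Hessenberg form of the polygon has variation $O(t^{-\gamma p}\Omega)$. Its nodes and weights depend smoothly on this form and on $\ell_1$. Since $\gamma p\le17$, we obtain $\|\theta\|\lesssim t^{-17}D_2$.

*Proof of (b).* In the window, the dominant configuration consists of the early nodes and a polygon count $n\in[J+2,3J+2]$. Any other configuration omits an early node or uses one of the last $p$ nodes. Its excess is therefore at least $2\gamma J=8$.

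In the dominant term, the early nodes contribute a factor to $\tau_N$ and a summand to $\sigma_N$, both independent of $n$. They also multiply the polygon's starting vector by $\pi_{\rm early}$, which cancels $\psi$ at the unperturbed data. What remains is a variation of $(t^\gamma C_p,e_1)$ through normal pairs. Lemmas 4.1 and 5.2(a) give (b). ∎

### 5.3 Nested configurations

We now allow one nonnormal direction. Let $\hat v$ be the unit vector along $(v_1,v_2,0,\dots,0)^\top$, and consider
$$\big(Z+\mathrm i\kappa(z_1-z_2)\hat v\hat v^H,\ v\big),\qquad\kappa\in\mathbb R.\tag{6}$$
A variation $\theta$ at $\kappa=0$ now includes $\delta\kappa$, and $|\delta\kappa|$ is included in the maximum defining $\|\theta\|$. These variations form a real vector space of dimension $3m+1$.

**Definition 5.1 (Determined family).** A normal family is *determined of depth $k$* if

- $v_1=v_2$, and $|z_1-z_2|=2t^k\lesssim|z_i-z_j|$ for $i\le2<j$;
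- it has exponents with $0\le\alpha_{n+1}-\alpha_n\le6$;
- every variation $\theta$ satisfies
$$D_\infty\lesssim D_2,\qquad \|\theta\|\lesssim t^{-23}\big(D_2+t^{-2}D_0\big).\tag{7}$$

The constant family $Z=\operatorname{diag}(1,-1)$, $v=(1,1)^\top$ is determined of depth zero. Indeed, all its entries have order at most two, and for (6)
$$u_{11}-u_{22}=(z_1-z_2)\Big(\frac{w_1-w_2}{w_1+w_2}+\mathrm i\kappa\Big).$$
If $D_2=0$, this identity and $\delta\ell_1=0$ give $\delta\kappa=\delta w_1=\delta w_2=0$. The characteristic polynomial then gives $\delta z_1=\delta z_2=0$.

**Lemma 5.5.** If there is a determined family of depth $k$ and size $m$, then there is one of depth $k+1$ and of any size $m'\ge4\cdot10^6m$.

*Proof.* **Step 1: construction.** Put $J=10^4m$, and choose an irrational $\mu$ with $1/2<\mu J<1$. Let $\zeta=e^{2\pi\mathrm i/20}$. For $a=1,\dots,20$, place a ruler from Lemma 5.4 at $\lambda_a=-\zeta^{-a}$, scaled by
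$$\rho_a=t^{(5+\mu a)/2-\gamma}\in[t^3,t^2].$$
Scale its weights so that its exponent with index $N_0+j$ is
$$\alpha(a,j)=5j+c_j+\mu a\big(j-a-\tfrac12\big).\tag{8}$$
Here $c_j$ is rational, independent of $a$, and zero for $|j|\le J$. The sequence $5j+c_j$ is strictly increasing, and
$$\alpha(a,j)-\alpha(b,j)=\mu(a-b)\big(j-a-b-\tfrac12\big).\tag{9}$$
Since $\mu$ is irrational, the exponents (8) are distinct. Successive exponents of one ruler differ by a number in $(4,6)$.

Call the twenty exponents with a given $j$ a *round*. Two ranges of rounds will be used, both strictly inside the windows.

- Each of the rounds $1\le j\le40$ lies after the preceding round and before the next one. The order within it is given by (9).
- In the rounds with $0.24\le\mu j\le0.26$, the rulers occur cyclically in the order $1,\dots,20$, with gaps below $1/2$. Indeed, the gaps are $\mu(j-2a-\frac32)$ within a round and $5-19\mu j+409.5\mu$ between rounds. These rounds cover an interval longer than $900m$.

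Place the given family, scaled by $t$, at $\lambda_0=0$ and call it the *core*. Its successive exponents now differ by numbers in $[2,8]$. Scale its weights so that its exponents avoid (8) and lie in the second range, together with the intervals of length two that follow them.

So far we have used $m+80(4J+3)\le4\cdot10^6m$ nodes. Reach size $m'$ by adding single nodes at $2,3,\dots$, with distinct exponents that exceed the largest previous one by less than one. Let the new family be the union of all these clusters, with $z_1,z_2$ inherited from the core. The first two conditions of Definition 5.1 hold by construction and Lemma 5.2(a).

**Step 2: the first estimate in (7).** By Lemma 5.3, all cluster entries of order at least three have variation $O(t\Omega)$. Lemma 5.2(b) becomes
$$\delta\beta_N=\sum_c\delta\beta^c_{n_c}+o(\Omega).$$
Differences in $N$ bound every $\delta\beta_n^c$ by $O(D_2)+o(\Omega)$. Hence
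$$D_\infty\lesssim\Omega\lesssim D_2.\tag{10}$$
Since $\rho_a^{-2}\le t^{-6}$, Lemma 5.4(a) bounds the part of $\theta$ on each ruler by $O(t^{-23}\Omega)$. The part on the added single nodes is $O(\Omega)$. It remains to bound the part $\theta_0$ on the core.

**Step 3: the contribution of the rulers.** Call a configuration *central* if every ruler count is in its window and no added single node is used. For such $\mathbf n$, the variation $\delta\log\tau(\mathbf n)$ is the sum of the contributions from varying each cluster separately.

The unperturbed clusters are normal, so $\langle\cdot\rangle_{\mathbf n}$ is an average over subsets of nodes. Condition on the selected nodes $y$ outside ruler $a$. Apply Lemma 5.3 with $g(x)=\prod_y(1+x/(\lambda_a-y))$, and then Lemma 5.4(b). Because $\rho_a\le t^2$ and $t^8\rho_a^{-2}\le t^2$, ruler $a$ contributes
$$q_a(n_a)+\operatorname{Re}\big\langle 2F_a(X_a+n_aU_a)+F_a^2Y_a-G_a(W_a+2n_aY_a)\big\rangle_{\mathbf n}+O(t^2\Omega).\tag{11}$$
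Here
$$F_a=\sum_y(\lambda_a-y)^{-1},\qquad G_a=\sum_y(\lambda_a-y)^{-2}.$$
The coefficients of the quadratic $q_a$, and the numbers $X_a,U_a,Y_a,W_a$, are $O(\Omega)$ and independent of $\mathbf n$. Within the error in (11), nodes of other rulers may be replaced by their centres.

Define
$$V(y)=\sum_{a=1}^{20}\frac{Y_a}{\lambda_a-y},\qquad \eta_a=U_a+\sum_{\substack{1\le c\le20\\c\ne a}}\frac{Y_c}{\lambda_c-\lambda_a},\qquad \varphi(y)=\operatorname{Re}\sum_{a=1}^{20}\Big(\frac{2X_a}{\lambda_a-y}+\frac{Y_a-W_a}{(\lambda_a-y)^2}\Big).$$
The field $V$ has the form of Schiffer's interior variation in conformal mapping [3]. Sum (11) over $a$, expand $F_a^2$, and use
$$\frac1{(\lambda-y)(\lambda-y')}=\frac1{y-y'}\Big(\frac1{\lambda-y}-\frac1{\lambda-y'}\Big).$$

The terms without core nodes form a real polynomial $P(n_1,\dots,n_{20})$ of degree at most two. For $a\ne b$, its coefficient of $n_an_b$ is
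$$2\operatorname{Re}\Big[\frac{U_a-U_b}{\lambda_a-\lambda_b}-\frac{Y_a+Y_b}{(\lambda_a-\lambda_b)^2}+\sum_{c\ne a,b}\frac{Y_c}{(\lambda_c-\lambda_a)(\lambda_c-\lambda_b)}\Big]=2\operatorname{Re}\frac{\eta_a-\eta_b}{\lambda_a-\lambda_b}.\tag{12}$$
With $y,y'$ now ranging over the selected core nodes, the remaining terms are
$$\Big\langle\sum_y\varphi(y)+2\operatorname{Re}\sum_{\{y,y'\}}\frac{V(y)-V(y')}{y-y'}+2\operatorname{Re}\sum_a n_a\sum_y\frac{\eta_a-V(y)}{\lambda_a-y}\Big\rangle_{\mathbf n}.\tag{13}$$

Let $\|P\|$ be the largest modulus of a coefficient of $P$. If all expressions (12) vanish, then $\eta_a=V_0(\lambda_a)$ for an infinitesimal rigid motion $V_0(z)=b+\mathrm isz$, $s\in\mathbb R$. To see this, subtract the motion that matches $\eta_1$ and $\eta_2$, and use that no three $\lambda_a$ are collinear. By finite-dimensional linear algebra, in general there is such a $V_0$, with coefficients $O(\Omega)$, for which
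$$\eta_a-V_0(\lambda_a)=O(\|P\|).$$

Subtracting $V_0$ from $V$, and $V_0(\lambda_a)$ from $\eta_a$, leaves (13) unchanged. Let $\theta_*$ be the variation of the core given by
$$\delta y=V(y)-V_0(y),\qquad \delta\log w=\varphi(y),\qquad\delta\kappa=0.$$
Then $\|\theta_*\|\lesssim\Omega$. By Heine's formula, (13) is the variation of $\log\tau(\mathbf n)$ caused by $\theta_*$, up to $O(n_0\|P\|+t^2\Omega)$.

**Step 4: equations from the levels.** Put $\theta'=\theta_0+\theta_*$. Write $\delta'$ for this variation of the scaled core, and $D'$ for its value of $D_2$. Step 3 and Lemma 5.3, now applied to the core, give for central $\mathbf n$
$$\delta\log\tau(\mathbf n)=P(\mathbf n)+\Psi(\mathbf n)+O\big(n_0\|P\|+tD'+t^2\Omega\big).\tag{14}$$
With $n=n_0$, $F=\sum_an_a\zeta^a$ and $G=\sum_an_a\zeta^{2a}$, the core term is
$$\Psi(\mathbf n)=\delta'\log\tau^0_n+\operatorname{Re}\Big[2F\,\delta'\sigma^0_n+(F^2-G)\,\delta'\beta^0_n-2G\sum_{i<n}\delta'\beta^0_i\Big].$$

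Consider $N$ in either range of Step 1. A noncentral configuration has excess above four: it uses an exponent more than four above one unused in $\mathbf n(N)$, or omits an exponent more than four below one that is used. Noncentral configurations therefore contribute $O(t^4\Omega)$ to
$$\delta\log\tau_N=\sum_{\mathbf n}\frac{\tau(\mathbf n)}{\tau_N}\,\delta\log\tau(\mathbf n).$$
The nondominant central configurations have weights tending to zero and obey (14). Consequently,
$$|\delta\log\tau(\mathbf n(N))|\lesssim\mathcal E,\qquad \mathcal E:=D_0+t^2\Omega+o(\|P\|+D').\tag{15}$$

**Step 5: solving these equations.** In the rounds $1,\dots,40$ we have $n_0=0$. So (14) and (15) bound $P$ by $O(\mathcal E)$ at the dominant configurations just before and after each exponent. We claim that these values determine $P$.

Suppose they vanish, and fix $a$. The affine function $P(\mathbf n+e_a)-P(\mathbf n)$ then vanishes just before each of the forty exponents of ruler $a$. By (9), successive such configurations differ by $(1,\dots,1)$, except that a term $\pm e_b$ is added between rounds $a+b$ and $a+b+1$, for each $b\ne a$. These differences span $\mathbb R^{20}$, so the affine function is zero. This holds for every $a$, so $P$ is constant and hence zero. The configurations do not depend on $t$, and therefore
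$$\|P\|\lesssim\mathcal E.$$

Now (14) and (15) bound $\Psi$ by $O(\mathcal E)$ at the dominant configurations of the second range. We claim that these values determine all $\delta'\log\tau_n^0$, $\delta'\sigma_n^0$ and $\delta'\beta_n^0$.

Suppose the values vanish, and argue by induction on $n$. Put $X=\delta'\sigma^0_n$ and $Y=\delta'\beta_n^0$. The interval of length two after the $n$th core exponent contains exponents of four cyclically consecutive rulers. At an exponent of ruler $a$, $\Psi$ changes by
$$2\operatorname{Re}\,\zeta^a(X+FY),$$
where $F$ is taken just before that exponent. At these four exponents, $F=F_*+\zeta^a/(\zeta-1)$ with the same $F_*$. Thus
$$\operatorname{Re}\Big[\zeta^a(X+F_*Y)+\zeta^{2a}\frac{Y}{\zeta-1}\Big]=0$$
for four consecutive $a$. This is a Vandermonde system with the distinct nodes $\zeta^{\pm1},\zeta^{\pm2}$. Hence $X=Y=0$, and then $\delta'\log\tau^0_n=0$, proving the claim.

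This linear system is also independent of $t$, so $D'\lesssim\mathcal E$. Absorbing the $o(\cdot)$ term and using (10), we obtain
$$D'\lesssim D_0+t^2D_2.$$

Before the core is scaled by $t$, the variation $\theta'$ has $D_0\le D'$ and $D_2\le t^{-2}D'$. Estimate (7) for the given family therefore yields
$$\|\theta'\|\lesssim t^{-25}D'\lesssim t^{-23}\big(D_2+t^{-2}D_0\big).$$
Scaling down does not increase $\|\theta'\|$, and $\theta_0=\theta'-\theta_*$. Finally, distinct clusters are separated by a constant, so $\|\theta\|$ is bounded by a constant times the largest norm of its parts. This proves (7) for the union. ∎

### 5.4 Comparison of dimensions

**Lemma 5.6.** For a determined family and small $t$, there are data of the form (6), obtained by a perturbation with $\|\theta\|\lesssim t^{32}$, whose Hessenberg form $H$ satisfies $h_n\gtrsim t^3$ and has distance $\gtrsim t^{63}$ from every normal Hessenberg matrix.

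*Proof.* On Hessenberg matrices, consider the polynomial map
$$\Phi(H)=\Big(\big(|H_{n+1,n}|^2\big)_n,\ \big(H_{ij}H_{i+1,i}\cdots H_{j,j-1}\big)_{i\le j}\Big).$$
It is invariant under diagonal unitary similarity, and lists the $h_n^2$ and $u_{ij}$. Let $\Phi(\theta)$ be its value for (6) after adding $\theta$ to the nodes, the logarithms of the weights and $\kappa$.

*The second derivatives of $\Phi(\theta)$ are bounded for small $\|\theta\|$, uniformly in $t$.* Diagonalize the leading $2\times2$ block of (6). This uses a matrix $X(\theta)$ with $X(0)=I$ and bounded derivatives. It moves two eigenvalues by $z_1-z_2$ times smooth functions with bounded derivatives.

By the Vandermonde formula, $\omega_n(\theta)=\big(\bigwedge^nX(\theta)\big)\Gamma_n(\theta)\,\omega_n(0)$ with $\Gamma_n$ diagonal. Its entries are products of ratios, new to old, of eigenvalue differences and of starting-vector entries. These have bounded derivatives by the definition of $\|\theta\|$ and Definition 5.1. Normalization and contraction give bounded derivatives for the orthonormal basis, and hence for $\Phi$.

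*The first derivative is injective on a space of dimension $3m$.* Restrict $\theta$ to the hyperplane $\delta\ell_1=0$. Since $h_n^2\gtrsim t^6$, estimate (7) gives
$$\|\theta\|\lesssim t^{-31}|\Phi'(0)\theta|.\tag{16}$$
The image $\mathcal Y$ of this hyperplane has dimension $3m$.

*The normal matrices miss part of $\mathcal Y$.* By Heine's formula and Lemma 2.1, on normal pairs $\Phi$ is a fixed rational map in $3m-1$ real variables: the nodes and the weight ratios. Subtract $\Phi(0)$, project orthogonally onto $\mathcal Y$, and call the image $\mathcal N$.

Polynomials of degree at most $q$ on $\mathcal Y$ form a space of dimension $\binom{q+3m}{3m}$. After substitution and clearing a common denominator, they lie in a space of dimension $O(q^{3m-1})$. Hence a nonzero polynomial of degree at most some $q(m)$ vanishes on $\mathcal N$.

By equivalence of norms, such a polynomial has no zero within a fixed distance of a point where its modulus on the unit ball is maximal. After rescaling, we obtain $y\in\mathcal Y$ with
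$$|y|\le t^{63},\qquad \operatorname{dist}(y,\mathcal N)\gtrsim t^{63}.$$
Choose $\theta$ in the hyperplane with $\Phi'(0)\theta=y$. By (16), $\|\theta\|\lesssim t^{32}$, and so
$$\Phi(\theta)=\Phi(0)+y+O(t^{64}).$$
The corresponding $H$ still has $h_n\gtrsim t^3$, so Hessenberg matrices within $t^{63}$ of it are unreduced. Since $\Phi$ is Lipschitz on bounded sets, the claim follows. ∎

It remains to pass from infinite poles to the prescribed poles, and to allow arbitrary poles in the comparison.

*Proof of Theorem 5.1.* Lemma 5.5 gives a determined family of depth $k$ and size $m$. Let $(A,v)$ and $H$ be the pair and Hessenberg form from Lemma 5.6.

Let $B$ be a recurrence matrix of $(\frac12I+t^{70}A,v,\Xi)$, and put $B_*=t^{-70}(B-\frac12I)$. This is a recurrence matrix of $(A,v)$ with poles of modulus at least $t^{-70}$. By (W), we may choose the phases so that $B_*=H+O(t^{70})$.

Suppose that $B'\in\mathcal S_m$ is within $t^{70}$ of $B_*$. We first show that its poles $\xi'_n$, $n\le m-2$, are large. Its rational Krylov subspaces are $\mathcal K_n=\operatorname{span}\{e_1,\dots,e_n\}$, and $\dim(\mathcal K_n+B'\mathcal K_n)\le n+1$. So in the first $n$ columns, row $n+2$ is a multiple of row $n+1$, with factor
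$$\nu=B'_{n+2,n}/B'_{n+1,n}=O(t^{67}).$$

If $\xi'_n$ is finite, $(B'-\xi'_nI)^{-1}$ maps $\mathcal K_n$ into $\mathcal K_{n+1}$ but not into $\mathcal K_n$. Hence there is $y\in\mathcal K_{n+1}$ with $y_{n+1}=1$ and $(B'-\xi_n'I)y\in\mathcal K_n$. Rows $n+1$ and $n+2$ of this relation give
$$B'_{n+2,n+1}=\nu\,(B'_{n+1,n+1}-\xi'_n).$$
The left side has modulus $\gtrsim t^3$, so $|\xi'_n|\gtrsim t^{-64}$.

The last pole does not affect the subspaces. By (W), $B'$ is therefore within $O(t^{64})$ of a normal Hessenberg matrix, contradicting Lemma 5.6. Since $\mathcal S_m$ is invariant under shifts and nonzero scalings,
$$\operatorname{dist}(B,\mathcal S_m)\ge t^{140}.$$

Finally, $\frac12I+t^{70}A=Z+E$, where the nodes of $Z$ tend to $\frac12$. By (6), $E$ is a multiple of $\hat v\hat v^H$ of norm $O(t^{70+32+k})$. Put $\varepsilon=t^{k+101}$. For small $t$ we have $\|E\|\le\varepsilon/4$ and $t^{140}\ge\varepsilon^{140/k}$.

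The vector $\hat v$ is the first basis vector of the problem with two nodes. So $E$ changes only the $(1,1)$ entry of its recurrence matrix, and this entry tends to $\frac12$. Exact updates embed that matrix and apply unitary transformations that install the remaining weights and poles [15, Section 4.1]. Their result is a recurrence matrix of $(Z+E,v,\Xi)$. ∎

## 6 Conclusion

For complex nodes, normwise backward stability in the Hessenberg pencil IEP does not imply stability in terms of nodes, weights and poles. For nodes in the unit disc and poles of modulus at least two, the best Hölder exponent for the distance to exact solutions is at least $1/m$, and at most $C/\log m$ for large $m$. Consequently, no analysis of the updating procedure that allows arbitrary data, any order of the nodes and arbitrary small relative errors in the intermediate recurrence matrices can establish mixed stability.

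These are worst-case results for strongly clustered nodes, and the perturbation is chosen rather than taken from a particular floating point run. The constants in Theorem 5.1 are not optimized and require very large sizes, whereas Theorem 4.2 shows the failure of a linear bound at size six when the poles are held fixed at infinity. The exact order of the exponent between $1/m$ and $1/\log m$ remains open.

## References

[1] E. Begović, *Finding the closest normal structured matrix*, arXiv:2003.06391.

[2] M. Berljafa and S. Güttel, *Generalized rational Krylov decompositions with an application to rational approximation*, SIAM J. Matrix Anal. Appl. 36 (2015).

[3] P. L. Duren, *Univalent Functions*, Springer, 1983.

[4] J. R. Bunch, *The weak and strong stability of algorithms in numerical linear algebra*, Linear Algebra Appl. 88/89 (1987).

[5] D. Camps, T. Mach, R. Vandebril and D. S. Watkins, *On pole-swapping algorithms for the eigenvalue problem*, Electron. Trans. Numer. Anal. 52 (2020).

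[6] W. B. Gragg and W. J. Harrod, *The numerically stable reconstruction of Jacobi matrices from spectral data*, Numer. Math. 44 (1984).

[7] N. J. Higham, *Accuracy and Stability of Numerical Algorithms*, 2nd ed., SIAM, 2002.

[8] I. Kachkovskiy and Y. Safarov, *Distance to normal elements in C\*-algebras of real rank zero*, J. Amer. Math. Soc. 29 (2016).

[9] S. V. Kuznetsov, *Perturbation bounds of the Krylov bases and associated Hessenberg forms*, Linear Algebra Appl. 265 (1997).

[10] H. Lin, *Almost commuting selfadjoint matrices and applications*, Fields Inst. Commun. 13 (1997).

[11] S. Noschese, L. Pasquini and L. Reichel, *The structured distance to normality of an irreducible real tridiagonal matrix*, Electron. Trans. Numer. Anal. 28 (2007), 65–77.

[12] S. Noschese and L. Reichel, *The structured distance to normality of banded Toeplitz matrices*, BIT 49 (2009).

[13] L. Reichel, G. S. Ammar and W. B. Gragg, *Discrete least squares approximation by trigonometric polynomials*, Math. Comp. 57 (1991).

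[14] M. Van Barel, D. Fasino, L. Gemignani and N. Mastronardi, *Orthogonal rational functions and structured matrices*, SIAM J. Matrix Anal. Appl. 26 (2005).

[15] N. Van Buggenhout, M. Van Barel and R. Vandebril, *Inverse eigenvalue problem and rational Krylov subspaces*, preprint, 2021; published version in Numer. Algorithms, doi:10.1007/s11075-021-01125-6.
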